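\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Bag}{Bag}

\title{Nearly Tight Generalization Bounds for Adversarially Robust Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary replaces each test input by one of at most $k$ corruptions, and the learner responds with a mixture of hypotheses from a class of VC dimension $d$. Attias, Kontorovich and Mansour showed that the empirical robust risks of all mixtures are $\epsilon$-accurate after roughly $kd/\epsilon^2$ examples. We prove that, for $k\ge2$,
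\[
O\Big(\frac1{\epsilon^2}\Big(d\log k\cdot\log^2\Big(2+\frac{\log(1/\epsilon)}{\log k}\Big)+\log\frac1\delta\Big)\Big)
\]
examples suffice. In the worst case $\Omega((d\log k+\log(1/\delta))/\epsilon^2)$ examples are necessary. The bound is thus optimal up to a constant when $k\ge\epsilon^{-\Omega(1)}$, and up to a factor $(\log\log(1/\epsilon))^2$ for every $k$. It also holds for multiclass classification, with the graph dimension in place of $d$. The proof is a chaining argument along partitions of the cube of Rademacher signs, which are built by an entropy increment.

We also observe that binomial bagging, recently introduced for the zero-one robust loss, competes with the best mixture using $O((d+\log(1/\delta))/\epsilon^2)$ examples, for any number of corruptions.
\end{abstract}

\section{Introduction}
We study generalization in the robust learning game of Feige, Mansour and Schapire \cite{FMS}. The learner trains on clean examples and commits to a mixture of hypotheses from a class $\cH$. The adversary knows the mixture, but not the hypothesis that will be drawn from it, and chooses the worst of $k$ corruptions of the test input. The resulting probability of error is the \emph{$[0,1]$-robust loss}. Randomization helps in this game, so the benchmark is the best mixture.

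The game restricted to a sample can be solved by regret minimization \cite{FMS}. To conclude that every such solution generalizes, and that its empirical risk can be trusted, one proves uniform convergence over all mixtures. The main theorem of Attias, Kontorovich and Mansour \cite{AKM} does so with a sample size slightly above linear in $k$. They ask whether the $[0,1]$-robust loss can be learned with about $d\log k/\epsilon^2$ examples, or with about $dd^*/\epsilon^2$, where $d^*$ is the dual VC dimension.

Our main result reduces the dependence on $k$ in their theorem to a single logarithm, which is best possible. The argument of \cite{AKM} passes to a larger class, in which each of the $k$ corruptions is handled by a different mixture. We keep one mixture throughout, and we use the fact that its worst corruption is the same point at every scale of approximation. This lets us take one union bound over the corruptions for all scales together.

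\subsection{Closest Work}
For the zero-one robust loss of single hypotheses, uniform convergence holds with $O(d\log k/\epsilon^2)$ examples \cite{AKM}, and it can fail when $k$ is infinite \cite{MHS}. Improper learning remains possible \cite{MHS}. Montasser \cite{Mon} and Hanneke and Shaeiri \cite{HS} recently showed that bagging achieves a sample size linear in $d$, and \cite{HS} obtain the optimal agnostic rate. These results concern particular learners and compete with the best single hypothesis. They do not give uniform convergence over mixtures.

General tools already improve on \cite{AKM}, although we have not seen the following consequences stated for this model. Maurer's contraction inequality \cite{Mau} gives $O(kd/\epsilon^2)$. Alternatively, one can cover the mixtures in the supremum norm on all $nk$ corrupted points of a sample of size $n$, as is done for multiclass margin bounds \cite{LDZK}. The covering estimate of Rudelson and Vershynin \cite{RV} and Dudley's integral then give the third row of the table below. The factor $\log^2(1/\epsilon)$ in that row arises because every scale contributes equally to the integral.

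\subsection{Main Results}
Write
\[
\kappa=\log(ek),\qquad \chi(x)=\log\Big(e+\frac{\log x}{\kappa}\Big)\quad(x\ge1).
\]
The table lists sample sizes for constant confidence, and $\alpha>0$ is arbitrary.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|}
\hline
\multicolumn{2}{|c|}{\textbf{Uniform convergence of the $[0,1]$-robust loss}}\\ \hline
$O(\epsilon^{-4}\log|\cH|)$ & \cite{FMS}\\ \hline
$O_\alpha(\epsilon^{-2}kd\log^{3/2+\alpha}(kd))$ & \cite{AKM}\\ \hline
$O_\alpha(\epsilon^{-2}d\log^{1+\alpha}(k/\epsilon)\log^2(1/\epsilon))$ & consequence of \cite{RV}\\ \hline
$O(\epsilon^{-2}d\kappa\,\chi^2(1/\epsilon))$ & Theorem~\ref{thm:main}\\ \hline
$\Omega(\epsilon^{-2}d\kappa)$ & Theorem~\ref{thm:lower}\\ \hline
\end{tabular}
\end{center}

The upper bound is always $O(\epsilon^{-2}d\log(ek/\epsilon))$. Theorem~\ref{thm:main} matches the lower bound when $k\ge\epsilon^{-\Omega(1)}$ and, through Maurer's inequality, when $k$ is bounded. In the remaining range there is a gap of at most $O((\log\log(1/\epsilon))^2)$, which we do not close.

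For learning without uniform convergence, Theorem~\ref{thm:learn} gives the optimal sample size $O((d+\log(1/\delta))/\epsilon^2)$. This meets both rates asked for in \cite{AKM}. It is a direct adaptation of \cite{HS}, and we claim no new technique for it. Its key lemma is also used in the proof of the main theorem.

\subsection{Other Related Work}
Maxima over $k$ unrelated classes are studied by Foster and Rakhlin \cite{FR} and by Attias and Kontorovich \cite{AK}. In that setting a polynomial dependence on $k$ is unavoidable.

Several ingredients of our proof have precedents. Splitting a measure into concentrated pieces until an information quantity is exhausted is in the spirit of Austin \cite{Aus}, and our splitting criterion is a form of the information bottleneck \cite{TPB}. Chaining with mutual information appears in Asadi, Abbe and Verd\'u \cite{AAV}. The idea that convexity supplies a budget shared by all scales underlies Talagrand's ellipsoid theorem \cite{Tal}. We also use median boosting as a compression device \cite{HKS}, a Carleson embedding for martingales, and the Rademacher--Menshov dyadic decomposition.

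\section{Model}
Clean inputs are drawn from an unknown distribution $D$ on $\cX$ and labeled by an unknown function $c:\cX\to\cY$. A known map $\rho$ assigns to each $x$ a nonempty set $\rho(x)\subseteq\cZ$ of corruptions. Except in Section~\ref{sec:alg}, we assume $|\rho(x)|\le k$.

Let $\cH\subseteq\cY^{\cZ}$, and let $\Delta(\cH)$ be the set of finitely supported distributions on $\cH$. For a base loss $\ell$ with values in $[0,1]$ and a mixture $\tilde h\in\Delta(\cH)$, put
\[
\ell_\rho(\tilde h,(x,y))=\sup_{z\in\rho(x)}\E_{h\sim\tilde h}\,\ell(h(z),y),
\qquad
\Risk(\tilde h)=\E_{x\sim D}\,\ell_\rho(\tilde h,(x,c(x))).
\]
The empirical risk $\widehat{\Risk}$ is the corresponding average over an i.i.d.\ sample of size $n$. In classification, $\ell$ is the zero-one loss. The upper bounds below do not use the fact that labels are deterministic. We make the customary measurability assumptions.

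\section{Definitions and Notation}
Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line. We write $|v|$ for the Euclidean norm of a vector and $\|X\|_p$ for the $L_p$ norm of a random variable. Entropy, mutual information and relative entropy are denoted by $\Ent$, $\MI$ and $\KL$. The Rademacher complexity of a class $\cF$ on points $x_1,\dots,x_m$ is $\E\sup_{f\in\cF}\frac1m\sum_i\sigma_if(x_i)$, where $\sigma$ is uniform on $\{\pm1\}^m$.

We use the following standard facts \cite{BEHW,BLM,Ver}. Here $\cG$ is a binary class of VC dimension at most $d$, and $d\ge1$ throughout.
\begin{itemize}
\item[(F1)] On any $m$ points, $\cG$ and $\conv(\cG)$ have Rademacher complexity at most $C\sqrt{d/m}$.
\item[(F2)] Call a tuple of points an \emph{$\eta$-net} for a distribution $\mu$ if any two members of $\cG$ that agree on the tuple differ on $\mu$-mass at most $\eta$. For $\eta\in(0,1]$, a tuple of $m(\eta)=\lceil C(d/\eta)\log(e/\eta)\rceil$ independent draws from $\mu$ is an $\eta$-net with probability at least $1/2$. By Sauer's lemma, $\cG$ has at most $(e/\eta)^{Cd}$ patterns on any $m(\eta)$ points.
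\item[(F3)] $\KL(p\|q)\ge\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$.
\item[(F4)] If $\E e^{\langle v,X\rangle}\le e^{\beta|v|^2/2}$ for all $v$, then $\E|\E[X\mid Y]|^2\le2\beta\MI(X;Y)$ for every $Y$. This follows from the variational formula for $\KL$.
\end{itemize}
We also use Young's convolution inequality in the form
\begin{equation}\label{eq:young}
\sum_l\Big(\sum_{r\ge l}2^{l-r}x_r\Big)^2\le4\sum_rx_r^2 .
\end{equation}

\section{Algorithm}\label{sec:alg}
We describe binomial bagging \cite{HS} in an abstract form, since it will be applied twice. Let $\cF$ be a convex set. Suppose that each example $a$ comes with a nonempty family $\Lambda(a)$ of affine functions on $\cF$, and that
\[
\ell(f,a)=\sup_{\lambda\in\Lambda(a)}\lambda(f)\in[0,1].
\]
For each finite multiset $T$ of examples, fix $\hat f_T\in\cF$ that minimizes $\sum_{a\in T}\ell(f,a)$ up to an additive error of $1$. Let $\Bag(S)$ be the average of $\hat f_T$ over the $2^{|S|}$ subsamples $T$ of $S$. Let $r_m$ be the supremum of $\E\sup_f\frac1m\sum_i\sigma_i\lambda_i(f)$ over all $\lambda_1,\dots,\lambda_m\in\bigcup_a\Lambda(a)$.

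For robust learning, take $\cF=\Delta(\cH)$ and the loss $\ell_\rho$. Then $r_m$ is at most the worst-case Rademacher complexity of the ordinary, non-robust loss class of $\cH$. Given examples $a_1,\dots,a_n$, the learner returns the average $\hat h\in\Delta(\cH)$ of $\Bag(a_1,\dots,a_{t-1})$ over $n/2<t\le n$. This rule makes exponentially many oracle calls, and only its sample size concerns us.

\begin{theorem}[Learning the best mixture]\label{thm:learn}
For any $\rho$, with corruption sets of any cardinality, with probability at least $1-\delta$,
\[
\Risk(\hat h)\le\inf_{\tilde h\in\Delta(\cH)}\Risk(\tilde h)+2\max_{n/2<t\le n}r_t+\frac5n+4\sqrt{\frac{\log(2/\delta)}n}.
\]
\end{theorem}

The proof is in Appendix~\ref{app}. For binary classification, (F1) gives the sample size $O((d+\log(1/\delta))/\epsilon^2)$. This is optimal in the worst case, because ordinary agnostic learning is the special case $\cX=\cZ\times\{0,1\}$, $\rho(z,y)=\{z\}$, $c(z,y)=y$. For regression in $[0,1]$ with the $L_1$ or $L_2$ loss, the contraction principle bounds $r_t$ by twice the worst-case Rademacher complexity of $\cH$.

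The key step is the leave-one-out argument of \cite{HS}.

\begin{lemma}\label{lem:loo}
Let $a_1,\dots,a_m$ be examples, and let $a_{-i}$ be this list without its $i$th entry. For every $f\in\cF$,
\[
\frac1m\sum_i\ell(\Bag(a_{-i}),a_i)\le\frac1m\sum_i\ell(f,a_i)+2r_m+\frac2m .
\]
\end{lemma}
\begin{proof}
Fix any $\lambda_i\in\Lambda(a_i)$, and let $T=\{i:\sigma_i=-1\}$. Since the $\lambda_i$ are affine,
\[
\sum_i\lambda_i(\Bag(a_{-i}))=2\E\sum_{i\notin T}\lambda_i(\hat f_T)
\le2\E\sum_{i\in T}\ell(\hat f_T,a_i)+2mr_m
\le\sum_i\ell(f,a_i)+2+2mr_m .
\]
Take the supremum over the $\lambda_i$.
\end{proof}

\section{Generalization Bound for Classification}

\begin{theorem}[Uniform convergence over mixtures]\label{thm:main}
Let $\cH\subseteq\{0,1\}^{\cZ}$ have VC dimension at most $d$, and let $\epsilon,\delta\in(0,1)$. If
\[
n\ge\frac C{\epsilon^2}\Big(d\,\min\big\{\kappa\,\chi^2(1/\epsilon),\,k\big\}+\log\frac1\delta\Big),
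\]
then with probability at least $1-\delta$, every $\tilde h\in\Delta(\cH)$ satisfies $|\Risk(\tilde h)-\widehat{\Risk}(\tilde h)|\le\epsilon$.
\end{theorem}

In particular, at this sample size every $\epsilon$-optimal learner strategy for the empirical game, such as the one computed in \cite{FMS,AKM}, is $3\epsilon$-optimal for the true game. The theorem follows from the next estimate, which is proved in Section~\ref{sec:rad}.

\begin{theorem}[Rademacher complexity of row maxima]\label{thm:rad}
Let $\cG\subseteq\{0,1\}^{[n]\times[k]}$ be nonempty, with VC dimension at most $d\le n$. Then
\[
\E\max_{f\in\conv(\cG)}\frac1n\sum_{i=1}^n\sigma_i\max_{j\in[k]}f(i,j)\le C\sqrt{\frac{d\kappa}n}\;\chi(n/d).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a sample, and list $\rho(x_i)$ as $z_{i1},\dots,z_{ik}$, with repetitions if necessary. The functions $(i,j)\mapsto\mathbf 1[h(z_{ij})\ne y_i]$ form a class $\cG$ of VC dimension at most $d$. The left side in Theorem~\ref{thm:rad} is exactly the Rademacher complexity of the robust loss class of $\Delta(\cH)$. Let $R$ be its supremum over samples. By symmetrization and McDiarmid's inequality, with probability at least $1-\delta$,
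\[
\sup_{\tilde h}|\Risk(\tilde h)-\widehat{\Risk}(\tilde h)|\le2R+\sqrt{\log(2/\delta)/(2n)}.
\]
So it suffices to show $R\le\epsilon/4$ under either choice in the minimum.

For the first choice, write $n=d\kappa x^2$ and $x=\lambda\chi(1/\epsilon)/\epsilon$, where $\lambda$ exceeds a large constant. Theorem~\ref{thm:rad} gives $R\le C\chi(x)/x$. Since $\chi(uv)\le\chi(u)+\log v$ for $u,v\ge1$, we have $\chi(x)\le(2+\log\lambda)\chi(1/\epsilon)$. Hence $R\le C\epsilon(2+\log\lambda)/\lambda\le\epsilon/4$.

For the second choice, the maximum is $1$-Lipschitz in the Euclidean norm. Maurer's inequality \cite{Mau} therefore gives, with independent signs $\sigma_{ij}$,
\[
\E\max_f\sum_i\sigma_i\max_jf(i,j)\le\sqrt2\,\E\max_f\sum_{i,j}\sigma_{ij}f(i,j).
\]
By (F1) the right side is at most $C\sqrt{nkd}$, so again $R\le\epsilon/4$.
\end{proof}

\subsection{Multiclass Classification}
The proofs use only the VC dimension of the class of functions $(z,y)\mapsto\mathbf 1[h(z)\ne y]$. For an arbitrary label set, this is the graph dimension of $\cH$. Theorem~\ref{thm:main} and the classification bound following Theorem~\ref{thm:learn} therefore hold with the graph dimension as $d$.

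\subsection{Lower Bound}
\begin{theorem}\label{thm:lower}
There is a constant $c_0>0$ with the following property. For all $d\ge1$ and $k\ge2$ there is an instance of the model, with a binary class of VC dimension $d$, in which the conclusion of Theorem~\ref{thm:main} for $\epsilon,\delta\le c_0$ requires $n\ge c_0\epsilon^{-2}(d\kappa+\log(1/\delta))$.
\end{theorem}
The construction is a finite version of one in \cite{MHS}, and is given in Appendix~\ref{app}.

\section{Rademacher Complexity of Row Maxima}\label{sec:rad}
This section proves Theorem~\ref{thm:rad}. Put $\Omega=[n]\times[k]$, $\cF=\conv(\cG)$, $\phi_i(f)=\max_jf(i,j)$, and
\[
L=\lceil\log_4(n/d)\rceil,\qquad L_0=\lceil\kappa\rceil,\qquad
K=\log\Big(e+\frac{L+1}\kappa\Big),\qquad w_s=(s+1)^3 .
\]
Note that $K\le C\chi(n/d)$.

For each $\sigma\in\{\pm1\}^n$, fix a distribution $Q_\sigma$ on $\cG$ whose mean $f_\sigma$ maximizes $\sum_i\sigma_i\phi_i(f)$. Let $\Phi_i(\sigma)=\phi_i(f_\sigma)$, and fix a point $z_i(\sigma)\in\{i\}\times[k]$ at which $f_\sigma$ takes this value. Let $\mu_\sigma$ be the uniform distribution on $z_1(\sigma),\dots,z_n(\sigma)$. From now on $\sigma$ is uniform, $h\sim Q_\sigma$ given $\sigma$, the index $I\in[n]$ is uniform and independent of both, and $Z=z_I(\sigma)$. Our goal is
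\begin{equation}\label{eq:goal}
\E\langle\sigma,\Phi\rangle\le CK\sqrt{nd\kappa}.
\end{equation}

We reveal $\sigma$ through a sequence of partitions. A cell is split whenever doing so gives enough information about $h$ per unit of entropy. On a net of fixed accuracy $h$ has entropy $O(d)$, and this one budget pays for all levels. When no split is profitable, the values of $f_\sigma$ are concentrated within each cell. On the first $L_0$ levels this controls $\Phi$ directly. On later levels we replace each row maximum by an average under the conditional law of its maximizer. That law starts with entropy at most $\log k$, which limits its total movement.

\subsection{Auxiliary Results}

\begin{lemma}\label{lem:select}
Let $\omega$ be a random element of a finite set. Suppose that each $\sigma$ has a set of good values, which $\omega$ hits with probability at least $p$. Then one can choose a good value $\omega(\sigma)$ for every $\sigma$ so that $\Ent(\omega(\sigma))\le\log(e/p)$.
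\end{lemma}
\begin{proof}
Draw a sequence of independent copies of $\omega$, and assign to $\sigma$ the first good one. For some realization of the sequence, the assigned index has average at most $1/p$ over $\sigma$. A positive integer random variable with mean at most $1/p$ has entropy at most $\log(e/p)$.
\end{proof}

The next lemma gives a rough description of $\Phi$. It will be used only to truncate rare large errors.

\begin{lemma}\label{lem:coarse}
For each $l\ge0$ there is a map $\psi^l:\{\pm1\}^n\to\R^n$ with $\Ent(\psi^l(\sigma))\le Cd\kappa(l+1)^2(9/4)^l$ such that, for every $\sigma$, the inequality $|\psi^l_i(\sigma)-\Phi_i(\sigma)|\le(2/3)^l$ holds for all but at most $5^{-l}n$ indices $i$.
\end{lemma}
\begin{proof}
Let $\gamma=(2/3)^l$, and let $V$ be the set of multiples of $\gamma/60$ in $[0,1]$. Apply Section~\ref{sec:alg} to examples $(i,j,v)\in\Omega\times V$, with
\[
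\ell(f,(i,j,v))=\max\{v-f(i,j),\ \phi_i(f)-v\}\ \ge\ |\phi_i(f)-v|.
\]
The affine pieces have the form $\pm(f(z)-v)$, so $r_m\le C\sqrt{d/m}$ by (F1).

Fix $\sigma$. Let $a_i=(z_i(\sigma),v_i)$, where $v_i\in V$ is within $\gamma/60$ of $\Phi_i(\sigma)$. Then $\ell(f_\sigma,a_i)\le\gamma/60$. Let $\nu$ be any distribution on $[n]$, and let $S$ consist of $m=\lceil Cd/\gamma^2\rceil$ examples $a_i$ whose indices are drawn independently from $\nu$. Lemma~\ref{lem:loo}, applied to $m+1$ exchangeable examples, gives
\[
\E_S\sum_i\nu_i\,|\phi_i(\Bag(S))-\Phi_i(\sigma)|\le\frac{2\gamma}{60}+2r_{m+1}+\frac2{m+1}\le\frac\gamma{20}.
\]
Say that $S$ \emph{errs} at $i$ if this absolute difference exceeds $\gamma$, and that it \emph{succeeds} if it errs on $\nu$-mass at most $1/10$. By Markov's inequality, $S$ succeeds with probability at least $1/2$. Put $T=4(l+1)$. If $\max_i\nu_i\le4^T/n$, it follows that a \emph{uniformly} random element of $(\Omega\times V)^m$ succeeds with probability at least $p_0=\frac12(4^Tk|V|)^{-m}$.

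Draw independent uniform tuples $S_1,\dots,S_T$, and let $\psi_i$ be a median of the numbers $\phi_i(\Bag(S_t))$. The law of $\psi$ does not depend on $\sigma$. Give each index the initial weight $1$, and multiply its weight by $4$ in each round $t$ in which $S_t$ errs there. The normalized weights never exceed $4^T/n$. So with probability at least $p_0^T$, each $S_t$ succeeds for the normalized weights at the start of round $t$.

In that event the final total weight is at most $1.3^Tn$. An index with $|\psi_i-\Phi_i(\sigma)|>\gamma$ has at least $T/2$ errors, and hence weight at least $2^T$. There are at most $0.65^Tn\le5^{-l}n$ such indices. Apply Lemma~\ref{lem:select} with $p=p_0^T$.
\end{proof}

\paragraph{Nets.}
Put $\eta_s=3^{-s}$ for $0\le s<L_0$ and $\eta_s=8^{-s}$ for $s\ge L_0$. We choose an $\eta_s$-net $\mathcal N_s(\sigma)$ for each $\mu_\sigma$, using the fact that $\mu_\sigma$ is at most $k$ times the uniform distribution on $\Omega$.

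For $s<L_0$, a uniform tuple of length $m=m(\eta_s)$ is such a net with probability at least $\frac12k^{-m}$. Lemma~\ref{lem:select} gives a choice with
\begin{equation}\label{eq:netcost}
\Ent(\mathcal N_s(\sigma))\le Cd\kappa(s+1)3^s .
\end{equation}
For $s\ge L_0$, take one fixed $(\eta_s/k)$-net for the uniform distribution, as in (F2). It serves every $\sigma$ and has entropy zero. In both cases $\cG$ has at most $e^{Cd(s+1)}$ patterns on the net, since $\log k\le s$ in the second case.

Order $\cG$, and let $\pi_s^\sigma h$ be its first member that agrees with $h$ on $\mathcal N_s(\sigma)$. Put $\pi_{-1}^\sigma h=0$ and
\[
g_s=\pi_s^\sigma h-\pi_{s-1}^\sigma h,\qquad
p_\sigma^{s,\pm}(z)=\Pr(g_s(z)=\pm1\mid\sigma),\qquad
f_\sigma^{(l)}=\E[\pi_l^\sigma h\mid\sigma]=\sum_{s=0}^l(p^{s,+}_\sigma-p^{s,-}_\sigma).
\]
For every $\sigma$ and every $h\in\cG$,
\begin{equation}\label{eq:net}
\mu_\sigma(h\ne\pi_s^\sigma h)\le\eta_s,\qquad
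\mu_\sigma(\pi_s^\sigma h\ne\pi_{s-1}^\sigma h)\le4\cdot3^{-s}.
\end{equation}

\subsection{Partitions of the Cube}
We identify a partition of $\{\pm1\}^n$ with the random cell that contains $\sigma$.

\begin{lemma}\label{lem:part}
There are successively finer partitions $\cP_0,\dots,\cP_L$ with
\begin{equation}\label{eq:budget}
\sum_{l=0}^L4^{-l}\Ent(\cP_l)\le Cd\kappa,
\end{equation}
such that $\mathcal N_l$ and $\psi^l$ are constant on each cell $P\in\cP_l$, and every nonempty $B\subseteq P$ satisfies
\begin{align}
\KL\big(\Law(g_s\mid B)\,\big\|\,\Law(g_s\mid P)\big)&\le\frac{w_s}{\kappa4^l}\log\frac e{\Pr(B\mid P)}\qquad(0\le s\le l),\label{eq:stab1}\\
\big|\E[\sigma\mid B]-\E[\sigma\mid P]\big|^2&\le4\log\frac e{\Pr(B\mid P)}.\label{eq:stab2}
\end{align}
\end{lemma}
\begin{proof}
Start from the trivial partition. At level $l$, first refine by the values of $\mathcal N_l$ and $\psi^l$. Then, as long as some $B\subseteq P$ violates one of the inequalities, split $P$ into $B$ and $P\setminus B$. A violating $B$ is a proper subset, so the process ends. A split increases the entropy of the current partition $\cP$ by at most $\Pr(B)\log(e/\Pr(B\mid P))$.

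Consider a split at level $l$ caused by \eqref{eq:stab1} with index $s$. It decreases $\Ent(g_s\mid\cP)$ by at least $\Pr(B)$ times the left side of \eqref{eq:stab1}. This is at least $w_s/(\kappa4^l)$ times the increase in $\Ent(\cP)$. Before any such split occurs, the cells already determine the nets up to level $s$, so $\Ent(g_s\mid\cP)\le Cd(s+1)$. This conditional entropy never increases under refinement. Hence the entropy increases due to \eqref{eq:stab1}, each weighted by $4^{-l}$, sum to at most
\[
\sum_{s\ge0}\frac{\kappa}{w_s}\cdot Cd(s+1)\le Cd\kappa .
\]
By \eqref{eq:netcost} and Lemma~\ref{lem:coarse}, the same bound holds for the initial refinements. Thus $\sum_l4^{-l}c_l\le Cd\kappa$, where $c_l$ is the entropy added at level $l$ in these two ways.

A split caused by \eqref{eq:stab2} increases $\E|\E[\sigma\mid\cP]|^2$ by at least four times the increase in entropy. This quantity never decreases under refinement, and it is at most $2\Ent(\cP)$ by (F4). Such splits therefore account for at most half of $\Ent(\cP_l)$. So $\Ent(\cP_l)\le2\sum_{r\le l}c_r$, which gives \eqref{eq:budget}.
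\end{proof}

Let $\cP_{L+1}$ be the partition into singletons, and let $\E_l$ denote conditional expectation given $\cP_l$ and $I$. Put $\bar\sigma_l=\E_l\sigma$ and $\Delta_l=\bar\sigma_{l+1}-\bar\sigma_l$. By (F4), \eqref{eq:budget} and $4^{-L}n\le d$,
\begin{equation}\label{eq:signs}
\E|\bar\sigma_0|^2+\sum_{l=0}^L4^{-l}\E|\Delta_l|^2\le Cd\kappa .
\end{equation}

Given $(\sigma,h,I)$, draw $\sigma^l$ uniformly from the cell of $\cP_l$ that contains $\sigma$, independently for each $l$. Put $Z^l=z_I(\sigma^l)$. The pair $(\sigma,\sigma^l)$ is exchangeable, and its two members have the same nets up to level $l$. Define
\[
M_l=|f^{(l)}_\sigma(Z)-f^{(l)}_{\sigma^l}(Z)|,\qquad
Y_l=|f_\sigma(Z)-f^{(l)}_\sigma(Z)|+|f_{\sigma^l}(Z)-f^{(l)}_{\sigma^l}(Z)|.
\]
Since \eqref{eq:net} holds for every $h\in\cG$,
\begin{equation}\label{eq:MY}
|f_\sigma(Z)-f_{\sigma^l}(Z)|\le M_l+Y_l,\qquad Y_l\le2,\qquad\E Y_l\le2\eta_l .
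\end{equation}

\subsection{Fluctuations at the Maximizer}

\begin{lemma}\label{lem:fluct}
There is a nonnegative function $A=A(\sigma,I)$ such that
\[
\|A^2\|_2\le\frac{CK}\kappa,\qquad\sum_{l=0}^L\E(2^lM_l-A)_+^2\le C .
\]
Moreover, for $s\le l\le L$,
\begin{equation}\label{eq:pmove}
\E|p^{s,\pm}_\sigma(Z)-p^{s,\pm}_{\sigma^l}(Z)|\le C2^{-l}\sqrt{w_s}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $s\le L$ and a sign, and write $p_\sigma=p_\sigma^{s,\pm}$. Until the last paragraph, $l$ ranges over $s,\dots,L$. For fixed $z\in\Omega$, let $u_r(z)=\sqrt{\E_rp_\sigma(z)}$.

Let $P\in\cP_l$, $r>l$ and $x>0$. The event $B=P\cap\{u_r(z)\ge u_l(z)+x\}$ is a union of cells of $\cP_r$. If it is nonempty, then $\sqrt{\E[p_\sigma(z)\mid B]}\ge u_l(z)+x$. By data processing and (F3), the left side of \eqref{eq:stab1} is then at least $x^2$. The same argument applies to downward deviations. Rescaling $x$, we obtain
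\begin{equation}\label{eq:tail}
\Pr\Big(\frac{\kappa4^l}{w_s}(u_r(z)-u_l(z))^2\ge x\ \Big|\ \cP_l\Big)\le6e^{-x}.
\end{equation}
Define
\[
\xi_l(z)=\frac{\kappa4^l}{w_s}(u_{l+1}(z)-u_l(z))^2,\qquad
\xi'_l=\frac{\kappa4^l}{w_s}\Big(\sqrt{p_{\sigma^l}(Z)}-u_l(Z)\Big)^2,
\]
and put $W=\sum_l(\xi_l(Z)-K)_+$ and $W'=\sum_l(\xi'_l-K)_+$.

Integrating \eqref{eq:tail} gives $\E_l\exp(\frac12(\xi_l(z)-K)_+)\le1+6e^{-K}$ for each fixed $z$. Multiply over the levels, and then sum over the $k$ points of row $I$. This yields
\[
\E e^{W/2}\le k(1+6e^{-K})^{L+1}\le e^{7\kappa}.
\]
Given $(\sigma,I)$, the variables $\xi'_l$ are independent, and each has tail at most $6e^{-x}$ by \eqref{eq:tail} with $r=L+1$. So $\E e^{W'/2}\le e^{6\kappa}$. Also, $\Pr(\xi_l(Z)\ge x)\le6ke^{-x}$. Consequently,
\begin{equation}\label{eq:moments}
\|W\|_2,\ \|W'\|_2,\ \|\xi_l(Z)\|_2,\ \|\xi'_l\|_2\ \le\ C\kappa .
\end{equation}

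Since $u_{L+1}=\sqrt{p_\sigma}$, telescoping gives
\[
t_l:=2^l\Big|\sqrt{p_\sigma(Z)}-\sqrt{p_{\sigma^l}(Z)}\Big|
\le\sqrt{\frac{w_s}\kappa}\Big(\sqrt{\xi'_l}+\sum_{r=l}^L2^{l-r}\sqrt{\xi_r(Z)}\Big).
\]
By \eqref{eq:moments}, $\|t_l\|_4\le C\sqrt{w_s}$, and \eqref{eq:pmove} follows. Next, use $\sqrt\xi\le\sqrt K+\sqrt{(\xi-K)_+}$ together with \eqref{eq:young}. We get nonnegative variables $t'_l$ with
\[
t_l\le3\sqrt{w_sK/\kappa}+t'_l,\qquad
\sum_l(t'_l)^2\le\frac{w_s}\kappa(2W'+8W).
\]
Let $u=\sqrt{p_\sigma(Z)}$. By \eqref{eq:net}, $\E u^4\le\E u^2\le4\cdot3^{-s}$. Factoring a difference of squares,
\begin{equation}\label{eq:split}
2^l|p_\sigma(Z)-p_{\sigma^l}(Z)|\le2ut_l+2^{-l}t_l^2
\le6u\sqrt{w_sK/\kappa}+\big(2ut'_l+2^{-l}t_l^2\big).
\end{equation}
The first term on the right is a function of $(\sigma,I)$ that does not depend on $l$. Its $L_4$ norm is at most $C3^{-s/4}\sqrt{w_sK/\kappa}$. For the second term,
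\[
\sum_l\E\big(2ut'_l+2^{-l}t_l^2\big)^2
\le8\|u^2\|_2\Big\|\sum_l(t'_l)^2\Big\|_2+2\sum_l4^{-l}\E t_l^4
\le C(3^{-s/2}w_s+4^{-s}w_s^2).
\]

Let $A$ be the sum of the first terms over $0\le s\le L$ and both signs. The variable $2^lM_l$ is at most the sum of the left sides of \eqref{eq:split} over $s\le l$ and both signs. Both remaining claims now follow from Minkowski's inequality, because $\sum_s3^{-s/4}w_s<\infty$.
\end{proof}

\subsection{Linearizing the Maximum}
Let $q_l(i,j)=\Pr(z_i(\sigma)=(i,j)\mid\cP_l)$. For $q,v\in\R^\Omega$, write $q\cdot v\in\R^n$ for the vector with entries $\sum_jq(i,j)v(i,j)$. If $v$ is determined by $(\sigma,h)$, then
\[
(q_l\cdot v)_I=\E[v(Z^l)\mid\sigma,h,I].
\]
For levels $a<b$, put
\[
\theta_{a,b}=\sum_j\Big(\sqrt{q_b(I,j)}-\sqrt{q_a(I,j)}\Big)^2\le2 .
\]
By Cauchy--Schwarz, with $v^2$ denoting the entrywise square,
\begin{equation}\label{eq:hell}
\big((q_b-q_a)\cdot v\big)_I^2\le2\theta_{a,b}\,\big((q_a+q_b)\cdot v^2\big)_I .
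\end{equation}

\begin{lemma}\label{lem:carleson}
Let $0\le a_1<b_1\le a_2<b_2\le\dots\le L+1$, and let $U=U(\sigma,I)\ge0$. Then
\[
\sum_t\E\big[\theta_{a_t,b_t}(U+\E_{a_t}U+\E_{b_t}U)\big]\le12\kappa\|U\|_2 .
\]
\end{lemma}
\begin{proof}
The entropy $H_l$ of the probability vector $q_l(I,\cdot)$ is a supermartingale with values in $[0,\log k]$. By (F3),
\[
\E_a\theta_{a,b}\le\E_a\KL(q_b(I,\cdot)\|q_a(I,\cdot))=H_a-\E_aH_b .
\]
Therefore $\E_{b_t}\sum_{t'\ge t}\theta_{a_{t'},b_{t'}}\le2+\log k\le2\kappa$. Put $U_t^*=\max_{l\le b_t}\E_lU$ and $U_0^*=0$. Summation by parts and Doob's inequality give
\[
\E\sum_t\theta_{a_t,b_t}U^*_t
=\E\sum_t(U^*_t-U^*_{t-1})\sum_{t'\ge t}\theta_{a_{t'},b_{t'}}
\le2\kappa\,\E\max_l\E_lU\le4\kappa\|U\|_2 .
\]
This bounds each of the three sums in the statement, since $\E[\theta_{a,b}U]=\E[\theta_{a,b}\E_bU]$.
\end{proof}

At level $l\le L$, we approximate $\Phi$ by
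\[
\Psi_l=\begin{cases}\E_l\Phi,&l<L_0,\\ q_l\cdot f_\sigma^{(l)},&l\ge L_0.\end{cases}
\]

\begin{lemma}\label{lem:approx}
$\sum_{l=0}^L4^l\,\E|\Phi-\Psi_l|^2\le CKn$.
\end{lemma}
\begin{proof}
\emph{Levels $l<L_0$.} Let $X_l=(\Phi_I(\sigma)-\Phi_I(\sigma^l))_+$. Given $\cP_l$, the vectors $\sigma$ and $\sigma^l$ are independent and identically distributed. Hence $\frac1n\E|\Phi-\Psi_l|^2=\E X_l^2$.

We have $\Phi_I(\sigma)=f_\sigma(Z)$ and $\Phi_I(\sigma^l)\ge f_{\sigma^l}(Z)$. So \eqref{eq:MY} gives $X_l\le M_l+\min(X_l,Y_l)$. Always $X_l\le1$, and by Lemma~\ref{lem:coarse}, $X_l\le2(2/3)^l$ outside an event of probability at most $2\cdot5^{-l}$. Therefore
\[
\E\min(X_l,Y_l)^2\le4(2/9)^l+2\cdot5^{-l}.
\]
These bounds are summable against $4^l$. By Lemma~\ref{lem:fluct}, the sum of $4^l\E X_l^2$ over these levels is at most $C(L_0\E A^2+1)\le CK$.

\emph{Levels $l\ge L_0$.} Put $N_l=(q_{l+1}-q_l)\cdot f_\sigma$. Since $\Phi=q_{L+1}\cdot f_\sigma$,
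\[
\Phi-\Psi_l=\sum_{r=l}^LN_r+q_l\cdot(f_\sigma-f^{(l)}_\sigma).
\]
By \eqref{eq:net} for $\mu_{\sigma^l}$, the $I$th entry of the last term has second moment at most $\E|f_\sigma(Z^l)-f_\sigma^{(l)}(Z^l)|\le8^{-l}$. In view of \eqref{eq:young}, it remains to prove
\begin{equation}\label{eq:N}
\sum_{l=L_0}^L4^l\,\E(N_l)_I^2\le CK .
\end{equation}

Let $\Gamma_l=\E[(f_\sigma(Z)-f_\sigma(Z^l))^2\mid\sigma,I]$, so that $\Gamma_{L+1}=0$. The rows of $q_{l+1}-q_l$ sum to zero. We may therefore apply \eqref{eq:hell} with $v(i,j)=f_\sigma(i,j)-\Phi_i$ to get
\[
(N_l)_I^2\le2\theta_{l,l+1}(\Gamma_l+\Gamma_{l+1}).
\]
In row $I$, the point $Z$ maximizes $f_\sigma$ and the point $Z^l$ maximizes $f_{\sigma^l}$. Thus
\[
0\le f_\sigma(Z)-f_\sigma(Z^l)\le|f_\sigma(Z)-f_{\sigma^l}(Z)|+|f_{\sigma^l}(Z^l)-f_\sigma(Z^l)|.
\]
The two terms on the right are interchanged by swapping $\sigma$ and $\sigma^l$. By Lemma~\ref{lem:fluct}, \eqref{eq:MY} and $\eta_l=8^{-l}$,
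\[
\sum_{l=L_0}^L\E\big(2^l|f_\sigma(Z)-f_{\sigma^l}(Z)|-A(\sigma,I)\big)_+^2\le C,
\]
and the same holds after the swap. Since $\E[A(\sigma^l,I)^2\mid\sigma,I]=\E_lA^2$, it follows that
\[
4^l\Gamma_l\le4A^2+4\E_lA^2+\zeta_l,\qquad\text{where }\zeta_l\ge0\text{ and }\sum_l\E\zeta_l\le C .
\]
Lemma~\ref{lem:carleson} with $U=A^2$ now bounds the left side of \eqref{eq:N} by $C\kappa\|A^2\|_2+C\le CK$.
\end{proof}

\begin{lemma}\label{lem:linear}
$\sum_{l=0}^L\E\langle\Delta_l,\Psi_l\rangle\le CK\sqrt{nd\kappa}$.
\end{lemma}
\begin{proof}
The terms with $l<L_0$ vanish, so assume $L\ge L_0$. With $l_s=\max(s,L_0)$, the sum equals $\sum_{s=0}^L\Theta_s$, where
\[
\Theta_s=\sum_{l=l_s}^L\E\langle\Delta_l,q_l\cdot g_s\rangle .
\]
Fix $s$.

\emph{One block of levels.} Let $s\le b<c\le L+1$, and let $v$ be a unit vector. Apply \eqref{eq:stab2} to the event $\langle\bar\sigma_c-\bar\sigma_b,v\rangle\ge x$ inside a cell of $\cP_b$. It shows that this event has conditional probability at most $e^{1-x^2/4}$ for every $x>0$. The vector $\bar\sigma_c-\bar\sigma_b$ is also conditionally centered, so it satisfies the hypothesis of (F4) with $\beta=C$ on each cell. By (F4) and Cauchy--Schwarz, every random vector $G$ determined by $(\cP_b,g_s)$ satisfies
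\begin{equation}\label{eq:block}
\E\langle\bar\sigma_c-\bar\sigma_b,G\rangle\le C\sqrt{\MI(g_s;\cP_c\mid\cP_b)\;\E|G|^2}.
\end{equation}
Over disjoint intervals $[b,c)$, these mutual informations sum to at most $\Ent(g_s\mid\cP_s)\le Cd(s+1)$.

\emph{Dyadic decomposition.} For $r\ge0$, let $\mathcal J_r$ consist of the triples $(a,b,c)$ with
\[
a\in\{l_s,\ l_s+2^{r+1},\ l_s+2\cdot2^{r+1},\dots\},\qquad b=a+2^r\le L,\qquad c=\min(b+2^r,L+1).
\]
Then $|\mathcal J_r|\le L2^{-r}$. The binary expansion of $l-l_s$ shows that $q_l-q_{l_s}$ is the sum of $q_b-q_a$ over all these triples with $b\le l<c$. Therefore
\[
\Theta_s=\E\langle\sigma-\bar\sigma_{l_s},q_{l_s}\cdot g_s\rangle
+\sum_{r\ge0}\sum_{\mathcal J_r}\E\langle\bar\sigma_c-\bar\sigma_b,(q_b-q_a)\cdot g_s\rangle .
\]
For $l\ge s$, \eqref{eq:net} applied to $\mu_{\sigma^l}$ gives
\begin{equation}\label{eq:sparse}
\E(q_l\cdot g_s)_I^2\le\E|g_s(Z^l)|\le4\cdot3^{-s}.
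\end{equation}
Apply \eqref{eq:block}, and then Cauchy--Schwarz within each $\mathcal J_r$. We obtain
\begin{equation}\label{eq:Theta}
\Theta_s\le C\sqrt{nd(s+1)}\Big(3^{-s/2}+\sum_{r\ge0}\sqrt{V_r}\Big),
\qquad V_r=\sum_{\mathcal J_r}\E\big((q_b-q_a)\cdot g_s\big)_I^2 .
\end{equation}

\emph{Two bounds on $V_r$.} First, \eqref{eq:sparse} gives $V_r\le16\cdot3^{-s}L2^{-r}$.

For the second bound, let $\bar p_\sigma=p^{s,+}_\sigma+p^{s,-}_\sigma=\E[g_s^2\mid\sigma]$ and $U=\bar p_\sigma(Z)$. Then $\|U\|_2\le2\cdot3^{-s/2}$. By \eqref{eq:hell},
\[
V_r\le2\sum_{\mathcal J_r}\E\big[\theta_{a,b}\,((q_a+q_b)\cdot\bar p_\sigma)_I\big].
\]
For $s\le l\le L$,
\[
(q_l\cdot\bar p_\sigma)_I=\E[\bar p_\sigma(Z^l)\mid\sigma,I]
\le\E_lU+\E\big[|\bar p_\sigma(Z^l)-\bar p_{\sigma^l}(Z^l)|\ \big|\ \sigma,I\big].
\]
By exchangeability and \eqref{eq:pmove}, the last term has expectation at most $C2^{-l}\sqrt{w_s}$. Each level occurs at most once as $a$ or $b$ in $\mathcal J_r$. Lemma~\ref{lem:carleson} therefore gives
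\[
V_r\le C\kappa3^{-s/2}+C2^{-s}\sqrt{w_s}\le C\kappa3^{-s/2}.
\]

Combining the two bounds,
\[
\sum_{r\ge0}\sqrt{V_r}\le C3^{-s/4}\sum_{r\ge0}\sqrt{\min(\kappa,L2^{-r})}\le C3^{-s/4}K\sqrt\kappa .
\]
Insert this into \eqref{eq:Theta} and sum over $s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rad}}
Since $\sigma=\bar\sigma_0+\sum_{l=0}^L\Delta_l$,
\[
\E\langle\sigma,\Phi\rangle=\E\langle\bar\sigma_0,\Phi\rangle
+\sum_{l=0}^L\E\langle\Delta_l,\Phi-\Psi_l\rangle
+\sum_{l=0}^L\E\langle\Delta_l,\Psi_l\rangle .
\]
The first term is at most $C\sqrt{nd\kappa}$, by \eqref{eq:signs} and $|\Phi|\le\sqrt n$. By \eqref{eq:signs} and Lemma~\ref{lem:approx}, the second is at most
\[
\Big(\sum_l4^{-l}\E|\Delta_l|^2\Big)^{1/2}\Big(\sum_l4^l\E|\Phi-\Psi_l|^2\Big)^{1/2}\le C\sqrt{Knd\kappa}.
\]
Lemma~\ref{lem:linear} bounds the third. As $K\ge1$, this proves \eqref{eq:goal}. \qed

\begin{thebibliography}{99}\small
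\bibitem{ACSZ} I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.
\bibitem{AAV} A. Asadi, E. Abbe and S. Verd\'u. Chaining mutual information and tightening generalization bounds. NeurIPS, 2018.
\bibitem{AK} I. Attias and A. Kontorovich. Fat-shattering dimension of $k$-fold aggregations. arXiv:2110.04763.
\bibitem{AKM} I. Attias, A. Kontorovich and Y. Mansour. Improved generalization bounds for adversarially robust learning. JMLR, 2022. arXiv:1810.02180.
\bibitem{Aus} T. Austin. Measure concentration and the weak Pinsker property. Publ. Math. IH\'ES, 2018.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. J. ACM, 1989.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem{DKY} S. Dughmi, Y. Kalayci and G. York. Is transductive learning equivalent to PAC learning? arXiv:2405.05190.
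\bibitem{FMS} U. Feige, Y. Mansour and R. Schapire. Learning and inference in the presence of corrupted inputs. COLT, 2015.
\bibitem{FR} D. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468.
\bibitem{HKS} S. Hanneke, A. Kontorovich and M. Sadigurschi. Sample compression for real-valued learners. ALT, 2019.
\bibitem{HS} S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
\bibitem{LDZK} Y. Lei, \"U. Dogan, D.-X. Zhou and M. Kloft. Data-dependent generalization bounds for multi-class classification. IEEE Trans. Inform. Theory, 2019.
\bibitem{Mau} A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.
\bibitem{Mon} O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
\bibitem{MHS} O. Montasser, S. Hanneke and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.
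\bibitem{RV} M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. Ann. of Math., 2006.
\bibitem{Tal} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\bibitem{TPB} N. Tishby, F. Pereira and W. Bialek. The information bottleneck method. Allerton, 1999.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge, 2018.
\end{thebibliography}

\appendix
\section{Additional Proofs}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
We use the forward and backward martingale argument of \cite{ACSZ}, in the agnostic form given in \cite{DKY}. Fix a mixture $\tilde h^*$ whose risk is within $1/n$ of the infimum. For $n/2<t\le n$, put
\[
\hat h_t=\Bag(a_1,\dots,a_{t-1}),\qquad X_t=\ell_\rho(\hat h_t,a_t)-\ell_\rho(\tilde h^*,a_t)\in[-1,1].
\]
In the forward direction, $\E[X_t\mid a_1,\dots,a_{t-1}]=\Risk(\hat h_t)-\Risk(\tilde h^*)$.

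For the backward direction, let $\mathcal B_t$ be generated by the multiset $\{a_1,\dots,a_t\}$ and the sequence $a_{t+1},\dots,a_n$. These $\sigma$-fields grow as $t$ decreases, and $X_t$ is $\mathcal B_{t-1}$-measurable. By exchangeability and Lemma~\ref{lem:loo}, $\E[X_t\mid\mathcal B_t]\le2r_t+2/t$.

Apply the Azuma--Hoeffding inequality once in each direction, with failure probability $\delta/2$. Each application costs at most $2\sqrt{\log(2/\delta)/n}$ in the average over $t$. So with probability at least $1-\delta$, the average of $\Risk(\hat h_t)-\Risk(\tilde h^*)$ is at most $2\max_tr_t+4/n+4\sqrt{\log(2/\delta)/n}$. The theorem follows because $\Risk$ is convex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $b=1+\lfloor\log_2k\rfloor$, $\cX=[d]\times[b]$ and $\cZ=[d]\times2^{[b]}$. Let $D$ be uniform and $c\equiv0$. Put $\rho(a,i)=\{(a,T):i\in T\}$, a set of size $2^{b-1}\le k$. The class $\cH$ consists of the functions
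\[
h_{T_1,\dots,T_d}(a,T)=\mathbf 1[T=T_a],\qquad T_1,\dots,T_d\subseteq[b].
\]
It shatters $\{(a,\emptyset):a\in[d]\}$, and no member equals $1$ at two points with the same first coordinate. So its VC dimension is $d$.

The robust loss of $h_{T_1,\dots,T_d}$ at $(a,i)$ is $\mathbf 1[i\in T_a]$. Thus every subset of $\cX$ is a robust error set. The largest deviation of empirical risk from risk is therefore at least the total variation distance $\tau$ between $D$ and the empirical distribution.

Put $N=db\ge2$. If $n\le N/2$, then $\tau\ge1/2$. Otherwise, the count of each point is binomial, with variance $v\ge n/(2N)\ge1/4$ and fourth central moment at most $3v^2+v\le7v^2$. By H\"older's inequality, its mean absolute deviation is at least $\sqrt{v/7}$. Hence $(\E\tau)^2\ge N/(56n)$, while $\E\tau^2\le N/(4n)$ by Cauchy--Schwarz. The Paley--Zygmund inequality gives
\[
\Pr\Big(\tau\ge\tfrac12\sqrt{N/(56n)}\Big)\ge\tfrac1{56}.
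\]
For small $\epsilon$ and $\delta$, this forces $n=\Omega(N/\epsilon^2)=\Omega(d\kappa/\epsilon^2)$.

Finally, fix one error set with mass in $[1/3,1/2]$. For small $\epsilon$, the standard lower bound on binomial tails shows that its empirical mass deviates by more than $\epsilon$ with probability at least $C^{-1}e^{-Cn\epsilon^2}$. This forces $n=\Omega(\log(1/\delta)/\epsilon^2)$.
\end{proof}

\end{document}
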